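\documentclass[12pt, letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}
\newtheorem{defi}{Definition}
\newtheorem{teo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Cov}{\mathrm{Cov}}
\numberwithin{equation}{section}

\title{\bfseries On the Stein transforms of nonlinear functions:\\
how many coordinates does size biasing change?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To size bias a sum of independent nonnegative random variables, it is enough to change one summand. We ask how many coordinates must be changed to size bias an arbitrary nonnegative function $f$ of $n$ independent variables, with positive finite mean. The answer is governed by the sensitivity $S=\sum_i(1-f_i/f)$, where $0\le f_i\le f$ does not depend on the $i$th coordinate. We construct a coupling in which the number of resampled coordinates is dominated in the convex order by the sensitivity of the biased configuration, randomly rounded to an integer. This gives transport inequalities of all orders $1\le p\le\infty$ for the Hamming distance. If $S\le s$, at most $\lceil s\rceil$ coordinates change, and this is optimal for every $s>0$. In particular, one coordinate suffices for every self-bounding function. We also show that zero bias domination passes from independent variables and their negatives to every separately convex $1$-Lipschitz function of them, with a loss of at most a factor $2$ in the squared constant.
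\end{abstract}

\section{Introduction}

Stein's method studies a random variable by comparing it with a transform of its own law. When the two can be coupled closely, one obtains approximation theorems and concentration inequalities. We are concerned with the following two transforms, see \cite{GRin,GRei}.

\begin{defi}
If $Z\ge0$ has mean $\mu\in(0,\infty)$, its size bias transform $Z^s$ is defined by $\E[Zg(Z)]=\mu\,\E g(Z^s)$ for all bounded measurable $g$. If $W$ is centered with variance $\sigma^2\in(0,\infty)$, its zero bias transform $W^*$ is defined by $\E[Wg(W)]=\sigma^2\,\E g'(W^*)$ for all Lipschitz $g$.
\end{defi}

Much of the usefulness of the size bias transform comes from one rule \cite{GRin}. If $Z=X_1+\dots+X_n$ has independent nonnegative summands, then $Z^s$ is obtained by picking a single index $i$, with probability $\E X_i/\mu$, and replacing $X_i$ by $X_i^s$. Arenas-Velilla and Joly \cite[Section 3.2]{AJ} use this rule to show that bounded size bias couplings pass to independent sums with no growth of the constant in $n$.

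The rule appears to depend on linearity, since the index is found by choosing a term of the sum. We ask what remains of it for a general function.

\begin{quote}
\emph{Let $X$ have independent coordinates and let $Y$ have the law of $X$ reweighted by $f\ge0$, so that $f(Y)$ is the size bias transform of $f(X)$. In how few coordinates can $X$ and $Y$ be made to differ?}
\end{quote}

Our main result, Theorem \ref{teo:main}, bounds this number by a local quantity, the sensitivity of $f$. It assumes only that $f$ has a positive finite mean. For example, one coordinate is enough for the length of the longest increasing subsequence, and for the norm of a sum of positive semidefinite matrices. Theorem \ref{teo:matroid} also controls \emph{which} coordinates change.

\paragraph{On bounded couplings}
Ghosh and Goldstein \cite{GG} and Arratia and Baxendale \cite{AB} showed that a coupling with $Z^s\le Z+c$ yields concentration. The usual constructions, such as those of \cite{GRin,BGI}, begin by writing $Z$ as a sum of nonnegative terms. Nonlinear statistics are usually treated by the entropy method, a basic class being the self-bounding functions of Boucheron, Lugosi and Massart \cite{BLM}. We show that every self-bounding function has a bounded size bias coupling. The coupling is built on the underlying vectors, so it controls the effect of the bias on every other statistic as well.

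\paragraph{On transport inequalities}
The \emph{expected} Hamming distance between two laws can be bounded by comparing their Glauber dynamics, as in Bresler and Nagaraj \cite{BN} and Reinert and Ross \cite{RR}. Our question requires an almost sure bound. In Euclidean space, Khudiakova, Maas and Pedrotti \cite{KMP} obtain such bounds for log-Lipschitz perturbations of strongly log-concave measures. On product spaces, the closest result that we know is a consequence of Reimer's inequality \cite{Re}. It covers indicators of events that have short certificates. In Example 2 we replace the size of a certificate by the number of pivotal coordinates, which can be much smaller.

\paragraph{On stochastic domination}
Following \cite[Definition 3]{AJ}, write $W^*\le_{\sigma,k}W$ if $\sigma^2\E g(W^*)\le k^2\E g(W)$ for all nonnegative nondecreasing $g$. It is shown in \cite[Theorem 4]{AJ} that this implies a sub-Gaussian right tail with constant $k^2$, and that paper goes on to study sums. In Section \ref{sec:zero} we pass from sums to nonlinear functions for this domination too. Theorem \ref{teo:zero} treats separately convex Lipschitz functions, and also functions whose squared one-sided increments have a bounded sum. For the latter class we find the optimal constant.

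\section{Sensitivity and size bias control}

\subsection{General functions of independent random variables}

Let $\pi=\pi_1\otimes\dots\otimes\pi_n$ be a product probability measure on a product $\Omega$ of standard Borel spaces. We write $[n]=\{1,\dots,n\}$ and denote the Hamming distance on $\Omega$ by $d$. Throughout this section, $f:\Omega\to[0,\infty)$ is measurable, $\mu=\int f\,d\pi\in(0,\infty)$, and
\[
\pi^f(dy)=\frac{f(y)}{\mu}\,\pi(dy).
\]
If $X\sim\pi$ and $Y\sim\pi^f$, then $f(Y)$ has the size bias distribution of $f(X)$.

\begin{defi}\label{def:sens}
For each $i\in[n]$, fix a measurable function $f_i$ that does not depend on the $i$th coordinate and satisfies $0\le f_i\le f$. The relative increments and the sensitivity of $f$ are
\[
\theta_i=1-\frac{f_i}{f},\qquad S=\sum_{i=1}^n\theta_i,
\]
with $\theta_i=0$ where $f=0$.
\end{defi}

On a finite space the best choice is $f_i=\min_{x_i}f$. In examples, $f_i$ is often the same statistic computed without the $i$th observation.

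\begin{defi}\label{def:res}
Let $Y\sim\pi^f$, let $J$ be a random subset of $[n]$ defined on the same probability space, and let $X'\sim\pi$ be independent of $(Y,J)$. Put
\[
X_i=X_i'\quad\text{if } i\in J,\qquad X_i=Y_i\quad\text{if } i\notin J.
\]
We call $J$ a resampling set if $X$ has law $\pi$.
\end{defi}

A resampling set gives a coupling of $\pi$ and $\pi^f$ with $d(X,Y)\le|J|$. For a function $\psi$ on $[0,n]$, let $\bar\psi$ be the function that agrees with $\psi$ at the integers and is affine between consecutive integers. Thus $\bar\psi(s)$ is the mean of $\psi$ at the unbiased random rounding of $s$.

\begin{teo}\label{teo:main}
There is a resampling set $J$ with the following properties.
\begin{enumerate}
\item For every $i\in[n]$, $\PP(i\in J)=\E\,\theta_i(Y)$.
\item For every convex function $\psi$ on $[0,n]$,
\begin{equation}\label{eq:main}
\E\,\psi(|J|)\le\E\,\bar\psi(S(Y)).
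\end{equation}
\item If $S(Y)\le s$ almost surely, then $|J|\le\lceil s\rceil$ almost surely.
\end{enumerate}
\end{teo}

For $f=x_1+\dots+x_n$ with nonnegative coordinates and $f_i=f-x_i$, we have $S(Y)=1$. The theorem then gives a single index, equal to $i$ with probability $\E X_i/\mu$, as in the classical rule. For general $f$, the first property fixes only the unconditional probabilities $\PP(i\in J)$. The law of $J$ given $Y$ will come from the stationary state of a Markov chain.

Let $\mathcal W_p$ denote the Wasserstein distance of order $p$ associated with $d$. The following consequences all use the same coupling.

\begin{cor}\label{cor:transport}
For every $1\le p\le\infty$,
\begin{equation}\label{eq:Wp}
\mathcal W_p(\pi^f,\pi)\le\big\|\lceil S\rceil\big\|_{L^p(\pi^f)}.
\end{equation}
If $S\le s$, then every measurable $G$ that is $1$-Lipschitz for $d$ satisfies
\begin{equation}\label{eq:transfer}
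\PP\big(G(Y)\ge t+\lceil s\rceil\big)\le\PP\big(G(X)\ge t\big),\qquad t\in\R.
\end{equation}
If in addition $f-f_i\le c$ for all $i$, then $Z=f(X)$ has a size bias coupling with $|Z^s-Z|\le c\lceil s\rceil$.
\end{cor}

\begin{proof}
For finite $p$, take $\psi(x)=x^p$ in \eqref{eq:main}. The case $p=\infty$ and \eqref{eq:transfer} follow from the third property. Finally, if $x$ and $y$ differ only in coordinate $i$, then $f(y)\le f_i(y)+c=f_i(x)+c\le f(x)+c$. Hence $f$ is $c$-Lipschitz, and we take $Z^s=f(Y)$.
\end{proof}

The coordinates of $Y$ are in general dependent. Inequality \eqref{eq:transfer} transfers to them every tail bound known for Hamming Lipschitz functions of $X$, with a shift that involves neither $n$ nor the size of the density $f/\mu$.

We can also locate the resampled coordinates. Recall that a \emph{matroid} on $[n]$ is a nonempty family $\F$ of subsets, closed under taking subsets, with the following augmentation property: if $A,A'\in\F$ and $|A|<|A'|$, then $A\cup\{l\}\in\F$ for some $l\in A'\setminus A$. We refer to \cite{Ox} for the basic facts on circuits and spans. For any family $\F$, let $\mathrm{conv}(\F)\subset[0,1]^n$ be the convex hull of the indicator vectors of its members.

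\begin{teo}\label{teo:matroid}
Let $\F$ be a matroid on $[n]$, and suppose that $(\theta_1(y),\dots,\theta_n(y))\in\mathrm{conv}(\F)$ for every $y\in\Omega$. Then the resampling set of Theorem \ref{teo:main} can be chosen so that, in addition, $J\in\F$ almost surely.
\end{teo}

Here is the idea of the proofs. The law $\pi^f$ is stationary for a dynamics that resamples coordinates from $\pi$, except that at each step a random set $I$, of mean size $S$, is protected. If we run it alongside the unprotected dynamics with the same updates, disagreements are created in $I$ and repaired outside $I$ at unrelated times, so they can accumulate. We instead pair the creation of one disagreement with the repair of another. Their number then increases only when it is smaller than $|I|$.

To make this precise, suppose that for each pair $A,B\in\F$ we have fixed a matching, possibly partial, between $A\setminus B$ and $B\setminus A$. The set $A$ stands for the protected coordinates and $B$ for the disagreements. For $k\in[n]$ define
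\begin{equation}\label{eq:U}
U_k(A,B)=
\begin{cases}
(B\setminus\{k\})\cup\{l\}&\text{if $k\in B\setminus A$ is matched with $l$},\\
B\setminus\{k\}&\text{if $k\in B\setminus A$ is unmatched},\\
B\cup\{k\}&\text{if $k\in A\setminus B$ is unmatched},\\
B&\text{otherwise}.
\end{cases}
\end{equation}
The first lemma supplies the protected set and the matchings. It is standard matroid theory, and its second part is a form of Brualdi's exchange theorem \cite{Br}.

\begin{lem}\label{lem:comb}
Under the assumptions of Theorem \ref{teo:matroid}, the following hold.
\begin{enumerate}
\item There are measurable functions $\rho_A:\Omega\to[0,1]$, $A\in\F$, with
\begin{equation}\label{eq:rho}
\sum_{A}\rho_A=1,\qquad\sum_{A\ni i}\rho_A=\theta_i\quad(i\in[n]),
\end{equation}
such that for each $y$ the sizes of the sets $A$ with $\rho_A(y)>0$ differ by at most one.
\item For all $A,B\in\F$ there is a matching of size $\min(|A\setminus B|,|B\setminus A|)$ for which $U_k(A,B)\in\F$ for every $k$.
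\end{enumerate}
\end{lem}

\begin{proof}
\textit{1.} Given $\theta\in\mathrm{conv}(\F)$, choose among the probability vectors $\rho$ on $\F$ with barycenter $\theta$ one that minimizes $\sum_A\rho_A|A|^2$. Suppose that it charges $A$ and $A'$ with $|A'|\ge|A|+2$. Take $l\in A'\setminus A$ with $A\cup\{l\}\in\F$. Moving the same small mass from $A$ to $A\cup\{l\}$ and from $A'$ to $A'\setminus\{l\}$ keeps the barycenter and lowers the sum, a contradiction. By Carath\'eodory's theorem, $\theta$ therefore lies in a simplex whose vertices are indicators of members of $\F$ with sizes differing by at most one. There are finitely many such simplices. Order them, and take the barycentric coordinates of $\theta$ in the first one that contains it. This is a Borel function of $\theta$.

\textit{2.} Let $L$ be the set of $l\in A\setminus B$ such that $B\cup\{l\}\notin\F$. For $l\in L$, the set $B\cup\{l\}$ contains a unique circuit $C_l$, and $(B\setminus\{k\})\cup\{l\}\in\F$ for every $k\in C_l\cap B$. For $L'\subset L$, put $N=\bigcup_{l\in L'}C_l\cap(B\setminus A)$. Each $l\in L'$ is in the span of $C_l\setminus\{l\}\subset N\cup(A\cap B)$. Hence $L'\cup(A\cap B)$, which belongs to $\F$, is contained in the span of $N\cup(A\cap B)$, and so $|L'|\le|N|$. By Hall's theorem, the elements $l\in L$ can be matched with distinct elements $k\in C_l\cap(B\setminus A)$. Extend this matching arbitrarily until one of the two sides is exhausted. Since $B\cup\{l\}\in\F$ for every $l\in(A\setminus B)\setminus L$, all the sets in \eqref{eq:U} belong to $\F$.
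\end{proof}

The next lemma is the main step. Its proof uses an intertwining of two Markov kernels, in the spirit of Rogers and Pitman \cite{RP}.

\begin{lem}\label{lem:chain}
Fix weights and matchings as in Lemma \ref{lem:comb}. There is a random triple $(Y,I,J)$ in $\Omega\times\F\times\F$ such that $Y\sim\pi^f$, $\PP(I=A\mid Y,J)=\rho_A(Y)$, the set $J$ is a resampling set, and
\begin{equation}\label{eq:balance}
\E\sum_{k=1}^n\big[c(U_k(I,J))-c(J)\big]=0\qquad\text{for every }c:\F\to\R.
\end{equation}
\end{lem}

\begin{proof}
For $B\subset[n]$, let $Q_B$ be the operator that integrates a function over the coordinates in $B$ with respect to $\bigotimes_{i\in B}\pi_i$. Then $Q_BQ_C=Q_{B\cup C}$. Write $Q_k=Q_{\{k\}}$ and $P=\frac1n\sum_kQ_k$.

Consider the following Markov chain on $\Omega\times\F$. From the state $(y,B)$, draw $A$ with probability $\rho_A(y)$ and, independently, a uniform index $k\in[n]$. If $k\notin A$, replace $y_k$ by a fresh sample from $\pi_k$. If $k\in A$, leave $y$ unchanged. In both cases, replace $B$ by $U_k(A,B)$.

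\textit{Step 1: a stationary law with first marginal $\pi^f$.} Let
\[
\mathcal C=\Big\{(g_B)_{B\in\F}\in L^1(\pi)^{\F}:\ g_B\ge0,\ \sum_Bg_B=f\Big\}.
\]
An element $g\in\mathcal C$ represents the law that gives mass $\mu^{-1}g_B(y)\pi(dy)$ to $(dy,B)$. The set $\mathcal C$ is nonempty, convex and closed. Its elements are dominated by $f$, so it is weakly compact by the Dunford--Pettis theorem. One step of the chain acts on densities by the bounded linear operator
\[
(Tg)_C=\frac1n\sum_{k,A,B:\ U_k(A,B)=C}Q_{\{k\}\setminus A}(\rho_Ag_B).
\]
The function $(1-\theta_k)f=f_k$ does not depend on coordinate $k$. Thus, for $g\in\mathcal C$, \eqref{eq:rho} gives
\[
\sum_C(Tg)_C=\frac1n\sum_k\Big[\theta_kf+Q_k\big((1-\theta_k)f\big)\Big]=\frac1n\sum_k\big[(f-f_k)+f_k\big]=f.
\]
So $T$ maps $\mathcal C$ into itself. It is weakly continuous, and the Markov--Kakutani theorem gives a fixed point. Let $(Y,J)$ have the corresponding stationary law, and draw $I$ with the probabilities $\rho_A(Y)$. Stationarity of the second component gives \eqref{eq:balance}.

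\textit{Step 2: $J$ is a resampling set.} Given $A$ and $B$, let $\tau$ be the permutation of $[n]$ that swaps each matched pair and fixes all other indices. We claim that
\begin{equation}\label{eq:key}
(\{k\}\setminus A)\cup U_k(A,B)=B\cup\{\tau(k)\}\qquad\text{for every }k\in[n].
\end{equation}
If $k\in B\setminus A$ is matched with $l$, both sides equal $B\cup\{l\}$. If $k\in A\setminus B$ is matched, both sides equal $B$. If $k\in B$ is unmatched, both sides equal $B$, whether or not $k\in A$. If $k\notin B$ is unmatched, both sides equal $B\cup\{k\}$, whether or not $k\in A$. This proves the claim.

Let $G$ be bounded and measurable, and consider the test function $(y,B)\mapsto Q_BG(y)$. By \eqref{eq:key}, its expected value after one step from $(y,B)$, given the drawn set $A$, is
\[
\frac1n\sum_kQ_{\{k\}\setminus A}Q_{U_k(A,B)}G(y)=\frac1n\sum_kQ_BQ_{\tau(k)}G(y)=Q_BPG(y).
\]
This does not depend on $A$. Stationarity now gives $\E[Q_JG(Y)]=\E[Q_JPG(Y)]$. For the vector $X$ of Definition \ref{def:res}, this reads $\E G(X)=\E\,PG(X)$. Iterating, $\E G(X)=\E\,P^rG(X)$ for all $r\ge1$. The operator $P^r$ integrates out every coordinate that occurs among $r$ independent uniform indices, so
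\[
\sup_{\Omega}\Big|P^rG-\int G\,d\pi\Big|\le2n(1-1/n)^r\sup_\Omega|G|\longrightarrow0.
\]
Therefore $\E G(X)=\int G\,d\pi$, that is, $X\sim\pi$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{teo:main} and \ref{teo:matroid}]
The family of all subsets of $[n]$ is a matroid with convex hull $[0,1]^n$, so it is enough to prove Theorem \ref{teo:matroid}. Take the triple of Lemma \ref{lem:chain}. Then $J$ is a resampling set with values in $\F$.

Fix $i$ and let $c(B)=\one_{i\in B}$. If $i\in A\setminus B$, exactly one of the $n$ updates \eqref{eq:U} adds $i$. If $i\in B\setminus A$, exactly one removes it. Otherwise none affects it. Hence
\[
\sum_k\big[c(U_k(A,B))-c(B)\big]=\one_{i\in A}-\one_{i\in B},
\]
and \eqref{eq:balance} yields $\PP(i\in J)=\PP(i\in I)=\E\,\theta_i(Y)$.

Next let $c(B)=\psi(|B|)$, and write $a=|A|$, $b=|B|$. The matching exhausts one of its two sides. So, if $a>b$, exactly $a-b$ updates increase the size of $B$ by one, and the others preserve it. If $a<b$, exactly $b-a$ updates decrease it by one, and the others preserve it. Thus
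\[
\sum_k\big[c(U_k(A,B))-c(B)\big]=
\begin{cases}
(a-b)\big(\psi(b+1)-\psi(b)\big)&\text{if }a>b,\\
(b-a)\big(\psi(b-1)-\psi(b)\big)&\text{if }a<b,\\
0&\text{if }a=b.
\end{cases}
\]
By convexity this is at most $\psi(a)-\psi(b)$ in each case, and \eqref{eq:balance} gives $\E\psi(|J|)\le\E\psi(|I|)$. Given $Y$, the variable $|I|$ has mean $S(Y)$ and is supported on two consecutive integers. So $\E\psi(|I|)=\E\bar\psi(S(Y))$, which proves \eqref{eq:main}. The third property is the case $\psi(x)=(x-\lceil s\rceil)_+$.
\end{proof}

\subsection{Optimality}

The following proposition shows in what sense these results are sharp, and that the augmentation property cannot simply be dropped from Theorem \ref{teo:matroid}.

\begin{prop}\label{prop:sharp}
Consider product measures on discrete cubes, with Bernoulli parameters in $(0,1)$, and take $f_i=\min_{x_i}f$.
\begin{enumerate}
\item If $f$ is nondecreasing, every resampling set satisfies $\PP(i\in J)\ge\E\,\theta_i(Y)$ for all $i$. The set of Theorem \ref{teo:main} thus minimizes all these probabilities at once.
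\item For every $s>0$ there are $\pi$ and $f$ with $S\le s$ and $\mathcal W_\infty(\pi^f,\pi)=\lceil s\rceil$. Moreover, for no $p$ can the right side of \eqref{eq:Wp} be multiplied by a constant smaller than one.
\item Theorem \ref{teo:matroid} fails for some families $\F$ that are closed under taking subsets.
\end{enumerate}
\end{prop}

\begin{proof}
\textit{1.} Let $q=\pi_i(\{0\})$. Since $f=f_i$ on $\{x_i=0\}$, we have $\PP(Y_i=0)=q\mu^{-1}\int f_i\,d\pi=q(1-\E\,\theta_i(Y))$. The claim follows from
\[
q=\PP(X_i=0)\le\PP(Y_i=0)+q\,\PP(i\in J).
\]

\textit{2.} Let $m=\lceil s\rceil$, $\varepsilon=s-m+1\in(0,1]$ and $f=x_1\cdots x_{m-1}(1-\varepsilon+\varepsilon x_m)$, so that $S\le s$. Give the first $m-1$ bits the parameter $\delta$ and the last one the parameter $1/2$. Then $Y_1=\dots=Y_{m-1}=1$ and $\PP(Y_m=1)=1/(2-\varepsilon)$. In any coupling,
\[
\PP\big(d(X,Y)=m\big)\ge\frac1{2-\varepsilon}-\frac12-(m-1)\delta,
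\]
which is positive for small $\delta$. For the second claim, take $f=x_1\cdots x_m$ and let all the parameters tend to $0$. Then $S(Y)=m$, and $d(X,Y)=m$ with probability tending to one.

\textit{3.} Take fair bits $x_0,x_1,\dots,x_{2r}$, put $N(x)=x_1+\dots+x_{2r}$, and let $f$ be the indicator of
\[
\{N=r\}\cup\{N>r,\ x_0=1\}.
\]
Let $\F$ consist of $\{0\}$ and all subsets of $[2r]$. On the first set above, $\theta_0=0$. On the second, $\theta_i=0$ for all $i\ge1$. Hence $\theta\in\mathrm{conv}(\F)$ everywhere. As $r\to\infty$,
\[
\PP(Y_0=1,\ N(Y)>r)\to1,\qquad\PP(X_0=0,\ N(X)<r)\to1/4.
\]
For large $r$ these two events intersect with positive probability in every coupling. On their intersection, $X$ and $Y$ differ both at $0$ and somewhere in $[2r]$, so no member of $\F$ contains all the disagreements.
\end{proof}

\subsection{Examples of applications of Theorems \ref{teo:main} and \ref{teo:matroid}}

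In each example we assume that $f$ has a positive finite mean.

\paragraph{Example 1. (Self-bounding functions)}
A nonnegative function is self-bounding \cite{BLM} if there are functions $f_i$, not depending on $x_i$, with $0\le f-f_i\le1$ and $\sum_i(f-f_i)\le f$. These conditions imply $f_i\ge0$ and $S\le1$. So size biasing changes at most one coordinate, and $|Z^s-Z|\le1$. Neither monotonicity nor integer values are needed. In particular,
\[
\PP(Z\ge t)\le\frac\mu t\,\PP(Z^s\ge t)\le\frac\mu t\,\PP(Z\ge t-1),\qquad t>0,
\]
and the concentration results of \cite{GG,AB} apply to the whole class.

For instance, let the $X_i$ be uniform on $[0,1]$, let $f$ be the length of the longest increasing subsequence, and let $f_i$ be this length after deleting the $i$th term. Then $f-f_i\in\{0,1\}$ vanishes outside any fixed longest subsequence, so $f$ is self-bounding. Order $n$ labelled cards by the coordinates of $X$, and then by those of $Y$. We find that a permutation drawn with probability proportional to the length of its longest increasing subsequence can be obtained from a uniformly shuffled deck by moving at most one card.

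\paragraph{Example 2. (Conditioning on an event)}
Let $\Omega$ be finite, $f=\one_H$ and $f_i=\min_{x_i}f$. Then $\pi^f=\pi(\cdot\mid H)$. For $y\in H$, the sensitivity $S(y)$ is the number of \emph{pivotal} coordinates, those whose modification alone can take $y$ out of $H$. Theorem \ref{teo:main} gives a coupling with
\begin{equation}\label{eq:piv}
\E\,\psi(d(X,Y))\le\E\big[\psi(S(X))\mid X\in H\big]
\end{equation}
for every nondecreasing convex $\psi$, however small $\pi(H)$ is. For example, a binomial random graph can be coupled with the same graph conditioned to be connected so that the number of edges changed is dominated, in this sense, by the number of bridges of the conditioned graph.

If every point of $H$ has at most $m$ pivotal coordinates, then at most $m$ coordinates change. Writing $A^{+m}=\{x:d(x,A)\le m\}$, we get
\begin{equation}\label{eq:reimer}
\pi(A\cap H)\le\pi(H)\,\pi(A^{+m})\qquad\text{for every }A\subset\Omega.
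\end{equation}
Reimer's inequality \cite{Re} gives \eqref{eq:reimer} under the stronger assumption that every point of $H$ has a \emph{certificate} of size at most $m$, that is, a set of at most $m$ coordinates whose values force $H$. Indeed, $H$ and $A^{+m}$ then occur disjointly on $A\cap H$. Pivotal coordinates belong to every certificate, but the two assumptions can be far apart. Let $H$ be the complement of the binary Hamming code of length $n=2^r-1$. Each point of $H$ has exactly one pivotal coordinate. On the other hand, the dual code has minimum distance $(n+1)/2$, so any assignment of fewer coordinates extends to a codeword. Every certificate therefore has size at least $(n+1)/2$.

\paragraph{Example 3. (Norms and determinants)}
Let $X_1,\dots,X_n$ be independent positive semidefinite matrices. Take the operator norms $f=\|\sum_jx_j\|$ and $f_i=\|\sum_{j\ne i}x_j\|$. If $u$ is a top unit eigenvector of $\sum_jx_j$, then $0\le f-f_i\le\langle x_iu,u\rangle$, so $S\le1$. The classical rule of changing one summand thus extends to the norm of a matrix sum, without any boundedness assumption.

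Now let $X_1,\dots,X_n$ be independent vectors in $\R^r$, put $M=\sum_jx_jx_j^{\top}$, and fix a real $\beta\ge1$. Take $f=(\det M)^\beta$ and $f_i=\det(M-x_ix_i^\top)^\beta$. Where $f>0$, the numbers $\ell_i=x_i^\top M^{-1}x_i$ lie in $[0,1]$ and sum to $r$, and
\[
\theta_i=1-(1-\ell_i)^\beta\le\beta\ell_i.
\]
So a sample reweighted by $(\det M)^\beta$ differs from an independent sample in at most $\lceil\beta r\rceil$ vectors, whatever the value of $n$. For $\beta=1$, a decomposition of this kind follows from the Cauchy--Binet formula, see \cite{DWH}. Our argument needs no such expansion and covers noninteger $\beta$.

\paragraph{Example 4. (Longest common subsequence)}
Let $f$ be the length of the longest common subsequence of two words whose letters are all independent, and let $f_i$ be this length after deleting letter $i$. As in Example 1, the $\theta_i$ sum to at most one over each word. Thus $\theta\in\mathrm{conv}(\F)$, where $\F$ is the matroid of sets containing at most one position of each word. By Theorem \ref{teo:matroid}, size biasing changes at most one letter in each word.

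\section{Nonlinear functions and zero bias control}\label{sec:zero}

\subsection{Real case}

For a square integrable random variable $Z$, let $\kappa(Z)$ be the smallest $k\ge0$ such that
\begin{equation}\label{eq:kappa}
\Cov\big(Z,(Z-t)_+\big)\le k^2\,\PP(Z>t)\qquad\text{for all }t\in\R,
\end{equation}
with $\kappa(Z)=\infty$ if there is none. If $W=Z-\E Z$ has variance $\sigma^2>0$, then $\sigma^2\PP(W^*>t)=\E[W(W-t)_+]$. Integrating over the level sets of a nondecreasing function shows that \eqref{eq:kappa} is equivalent to $W^*\le_{\sigma,k}W$.

This condition is strictly stronger than a sub-Gaussian right tail. For instance, the symmetric law with masses proportional to $e^{-4^j}$ at $\pm2^j$, $j\ge1$, is sub-Gaussian, while $t=2^j$ in \eqref{eq:kappa} forces $k^2\ge4^j$ for every $j$. So the domination cannot be deduced from a tail bound.

We first extend \eqref{eq:kappa} to pairs of convex functions. For a convex function $a$ on $\R$, let
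\[
|a'|(x)=\big(a'(x-)\big)_++\big(a'(x+)\big)_-
\]
be the smallest absolute value of a subgradient at $x$.

\begin{lem}\label{lem:real}
Let $\xi$ be square integrable, with $\kappa(\xi)\le k$ and $\kappa(-\xi)\le k$. For all convex Lipschitz functions $a$ and $b$,
\[
\Cov\big(a(\xi),b(\xi)\big)\le k^2\,\E\big[|a'|(\xi)\,|b'|(\xi)\big].
\]
\end{lem}

\begin{proof}
For $s\in[-\infty,\infty)$ put $h_s(x)=\int_0^x\one_{y>s}\,dy$. Two nondecreasing functions of $\xi$ have nonnegative covariance, and $x-h_s(x)$ is nondecreasing. Hence, for $s\le t$,
\[
\Cov\big(h_s(\xi),h_t(\xi)\big)\le\Cov\big(\xi,h_t(\xi)\big)\le k^2\,\PP(\xi>s,\ \xi>t),
\]
where the case $t=-\infty$ follows by dominated convergence. The two outer terms are symmetric in $s$ and $t$, so the resulting bound holds for all $s,t$.

Write $a=a(0)+a_\uparrow+a_\downarrow$, where $a_\uparrow(x)=\int_0^x(a')_+$ and $a_\downarrow(x)=-\int_0^x(a')_-$. Then $a_\uparrow=\int h_s\,\alpha(ds)$ for the finite measure given by $\alpha([-\infty,x))=(a'(x-))_+$. Decompose $b$ in the same way. Integrating the previous bound gives
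\[
\Cov\big(a_\uparrow(\xi),b_\uparrow(\xi)\big)\le k^2\,\E\big[(a'(\xi-))_+(b'(\xi-))_+\big].
\]
The same argument for $-\xi$ bounds $\Cov(a_\downarrow(\xi),b_\downarrow(\xi))$ by $k^2\E[(a'(\xi+))_-(b'(\xi+))_-]$. The two cross covariances are nonpositive, and adding the four terms proves the lemma.
\end{proof}

\subsection{Functions of independent random variables}

In this subsection $f$ may take either sign.

\begin{teo}\label{teo:zero}
Let $X_1,\dots,X_n$ be independent, let $Z=f(X)$, and let $v>0$. Assume one of the following.
\begin{enumerate}
\item There are measurable functions $f_i\le f$, not depending on $x_i$, with $\sum_i(f-f_i)^2\le v$.
\item The $X_i$ are real and square integrable, with $\kappa(X_i)^2\le v$ and $\kappa(-X_i)^2\le v$, and $f:\R^n\to\R$ is convex in each variable and $1$-Lipschitz for the Euclidean norm.
\end{enumerate}
Then $\kappa(Z)^2\le2v$. Equivalently, if $W=Z-\E Z$ has variance $\sigma^2>0$, then $W^*\le_{\sigma,\sqrt{2v}}W$. Under the first assumption the constant $2$ is optimal.
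\end{teo}

The condition on the coordinates in the second assumption is necessary up to the constant, as one sees by taking $f=\pm x_i$. It holds with $v=1$ for variables in $[0,1]$, the setting of Talagrand's convex concentration inequality \cite{Ta}. Adamczak \cite{Ad} proved convex concentration for unbounded variables under a closely related tail condition. We do not claim that $2$ is optimal under the second assumption.

Under the first assumption the entropy method gives the sub-Gaussian constant $v$ for the right tail \cite{Ma}, which is better than $2v$. What Theorem \ref{teo:zero} adds is a bound that survives conditioning on a rare event:
\begin{equation}\label{eq:over}
\E\big[W(W-t)\mid W>t\big]\le2v\qquad\text{whenever }\PP(W>t)>0.
\end{equation}
Local estimates of this type were studied by Devroye and Lugosi \cite{DL}. Let $q_j$ be the quantile of $W$ of order $1-2^{-j}$. For the uniform measure on $\{0,1\}^n$ they prove $q_{j+1}-q_j\le4\sqrt{v/j}$. No bound of that form holds for all product measures, as a single Bernoulli variable with a small parameter shows. Taking $t=q_j\ge0$ in \eqref{eq:over} gives a substitute, $q_{j+1}(q_{j+1}-q_j)\le4v$, which holds for all of them.

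\begin{proof}[Proof of Theorem \ref{teo:zero}]
Under the first assumption $f$ is bounded, and we put $D_i=f-f_i$. Under the second, we suppose for now that $f$ is continuously differentiable, and put $D_i=\sqrt v\,|\partial_if|$. In both cases $\sum_iD_i^2\le v$. Fix $t\in\R$ and let $g=(f-t)_+$.

For a point $x$, let $x^{(i)}$ be the random point obtained by replacing $x_i$ with $X_i$. For all fixed points $x$ and $z$ we have
\begin{equation}\label{eq:onecoord}
\Cov\big(f(z^{(i)}),g(x^{(i)})\big)\le\E\big[D_i(z^{(i)})\,D_i(x^{(i)})\,\one_{f(x^{(i)})>t}\big].
\end{equation}
Under the second assumption this is Lemma \ref{lem:real}, since $g$ is convex in each variable and is minimal where $f\le t$. Under the first, subtract the constants $f_i(z)$ and $(f_i(x)-t)_+$ from the two variables. They become nonnegative, so their covariance is at most the mean of their product. It remains to note that $g-(f_i-t)_+\le D_i\one_{f>t}$.

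We now use a standard interpolation formula for the covariance, see \cite{BGH,Ch}. Let $X'$ be an independent copy of $X$. For $K\subset[n]$, let $X^K$ agree with $X$ on $K$ and with $X'$ elsewhere. Let $K_u$ contain each index with probability $u$, independently of the other indices and of $X,X'$. The polynomial $\Phi(u)=\E[f(X^{K_u})g(X)]$ satisfies $\Phi(1)-\Phi(0)=\Cov(Z,(Z-t)_+)$ and
\[
\Phi'(u)=\sum_i\E\Big[\big(f(X^{K_u\cup\{i\}})-f(X^{K_u\setminus\{i\}})\big)g(X)\Big].
\]
Given $K_u$ and $(X_j,X_j')_{j\ne i}$, the $i$th term is a covariance of the form \eqref{eq:onecoord}. Therefore, for $0<u<1$,
\begin{align*}
\Phi'(u)&\le\sum_i\E\big[D_i(X^{K_u\cup\{i\}})D_i(X)\one_{Z>t}\big]
=\frac1u\,\E\Big[\one_{Z>t}\sum_{i\in K_u}D_i(X^{K_u})D_i(X)\Big]\\
&\le\frac{\sqrt v}{u}\,\E\Big[\one_{Z>t}\Big(\sum_{i\in K_u}D_i(X)^2\Big)^{1/2}\Big]
\le\frac v{\sqrt u}\,\PP(Z>t).
\end{align*}
The last two steps are the Cauchy--Schwarz inequality and Jensen's inequality conditionally on $X$. Integrating over $u$ gives \eqref{eq:kappa} with $k^2=2v$.

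To remove the differentiability assumption, convolve $f$ with a smooth probability density supported in the ball of radius $\varepsilon$. The result $f_\varepsilon$ is separately convex, $1$-Lipschitz and within $\varepsilon$ of $f$. For $Z_\varepsilon=f_\varepsilon(X)$ we get
\[
\Cov\big(Z_\varepsilon,(Z_\varepsilon-t-\varepsilon)_+\big)\le2v\,\PP(Z_\varepsilon>t+\varepsilon)\le2v\,\PP(Z>t),
\]
and we let $\varepsilon\to0$.

For optimality, let the $X_i$ be Bernoulli with parameter $\delta$. Put $\varphi(m)=\sum_{j=1}^mj^{-1/2}$ and $f=\varphi(x_1+\dots+x_n)$, and obtain $f_i$ by setting $x_i=0$. The first assumption holds with $v=1$. Taking $t=\varphi(n-1)$ in \eqref{eq:kappa} gives
\[
\kappa(Z)^2\ge\frac{\varphi(n)-\E Z}{\sqrt n}.
\]
The right side tends to $2$ when first $\delta\to0$ and then $n\to\infty$.
\end{proof}

\end{document}
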